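# The Resolving Power of SPOQ $\ell_p$-over-$\ell_q$ Regularization for Closely Spaced Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The SPOQ penalty of Cherni, Chouzenoux, Duval and Pesquet is a smoothed $\ell_p$-over-$\ell_q$ ratio used to extract nonnegative peaks from mass spectra. We ask how close these peaks may be. For clusters of $s$ peaks with separation $\Delta$, both $\ell_0$ and, for nondegenerate patterns, $\ell_1$ tolerate noise of order $\Delta^{2s-1}$. We prove that ratio minimization with $0<p\le 1<q$ does worse than both: its threshold is of order $\Delta^{2s}$, which positivity alone already achieves. Returning the right number of peaks has the sharp threshold $\Delta^{\max\{2s,(n-1)/(1-p)\}}$, where $n=s$ on a grid and $n=2s$ without a grid. Below it, every critical point of the slightly smoothed grid problem identifies the support. We also find the exact order of the gridless error, and show that $p$ must decrease like $1/\log(1/\Delta)$ to regain optimal resolution.

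**Index Terms**—Mass spectrometry, nonconvex optimization, norm ratio, sparsity, super-resolution, support recovery.

## I. Introduction and background

### A. Resolving close peaks

A mass spectrum is a noisy superposition of patterns located at unknown masses. The difficulty of recovering them depends on the separation $\Delta$ between peaks, and on the number $s$ of peaks that crowd within one pattern width. Following Donoho [1], the optimal noise amplification was shown to be of order $\Delta^{1-2s}$ on a grid [2], off the grid [3], and for positive peaks [4]. A search for the sparsest admissible signal attains this order.

Convex methods are well understood too. Positivity alone bounds the amplification by a multiple of $\Delta^{-2s}$ [5], [6]. Denoyelle, Duval and Peyré [7] showed that the gridless $\ell_1$ penalty gains the missing power of $\Delta$, and returns exactly $s$ peaks, under a nondegeneracy condition that Gaussian patterns satisfy (see also [8]).

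### B. Nonconvex penalties and norm ratios

Nonconvex penalties are usually expected to improve on $\ell_1$. Without noise, uniform sparse recovery by $\ell_1$ indeed implies recovery by every $\ell_p$ with $p<1$ [9]. Cherni *et al.* [10] added scale invariance through the SPOQ family, which contains the $\ell_1$-over-$\ell_2$ penalty SOOT [11]. They minimize it over nonnegative signals fitting the data, and assess the result notably by its number of peaks.

Recovery guarantees for ratios [12]–[14] rest on null space or restricted singular value conditions. Small-noise rates for nonconvex separable penalties [15] concern a fixed operator and signal. Neither gives the dependence on $\Delta$. To our knowledge, the resolving power of these penalties has not been studied.

A doublet shows what can go wrong. The measures

$$\tfrac12(\delta_{-\Delta}+\delta_\Delta)\quad\text{and}\quad (1-R^{-2})\,\delta_0+\tfrac1{2R^2}(\delta_{-R\Delta}+\delta_{R\Delta})$$

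share their moments up to order three, so their spectra differ by $O(R^2\Delta^4)$. The second has more atoms and the same $\ell_1$ norm. Yet for large $R$, a ratio regards it as almost a single peak, and prefers it. We call its light atoms *ghosts*. Our analysis compares what ghosts cost with how much they allow the main peaks to change.

### C. Contribution and outline

We determine the largest tolerable noise level, in the worst case and up to constants. It has the form $\Delta^\gamma$, with the following exponents. The last two rows are new.

| Penalty | Peaks resolved | Exact count, gridless | Exact count, grid |
|---|---|---|---|
| $\ell_0$ [2]–[4] | $2s-1$ | $2s-1$ | $2s-1$ |
| $\ell_1$, in the setting of [7] | $2s-1$ | $2s-1$ | — |
| $\ell_p/\ell_q$, $p<1$ | $2s$ | $\max\{2s,\frac{2s-1}{1-p}\}$ | $\max\{2s,\frac{s-1}{1-p}\}$ |
| $\ell_1/\ell_q$ | $2s$ | $\infty$ | $\infty$ |

Section II sets up the problem and states the basic estimates. Section III proves the thresholds (Theorems 1 and 2) and gives the exact error order (Theorem 3). Section IV draws consequences for the choice of a penalty.

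## II. Problem formulation

### A. Observation model

Let $J=[-1,1]$ be the rescaled mass window. A unit peak at $t\in J$ produces a pattern $\mathbf d(t)$ in a real Hilbert space $\mathcal H$, for instance $\mathbb R^M$. A *signal* is a nonnegative measure $\mu$ with finite support in $J$. Its spectrum is $\mathbf D\mu=\int\mathbf d\,d\mu$. Fix integers $2\le s\le P$.

**Assumption 1.** The map $\mathbf d$ is of class $C^{2P}$. There is a subspace $V\subset\mathcal H$ of dimension $2P+1$ such that, for every nonzero $\mathbf v\in V$, the function $\langle\mathbf v,\mathbf d(\cdot)\rangle$ has at most $2P$ zeros in $J$, counted with multiplicity.

**Remark 1.** This is an extended Chebyshev condition [16], of the kind used in [8], [17]. It holds for a Gaussian pattern sampled at $2P+1$ points. It also holds for $\mathbf d(t)=\varphi(\cdot-t)$ with any nonzero Schwartz function $\varphi$, such as a pattern with several isotopic lobes, observed in $L^2(\mathbb R)$ or at a suitable finite set of points. Indeed, a distribution supported in $J$ that annihilates all observation functions has an entire Fourier transform vanishing on an interval, so it is zero. These functions therefore span a dense subspace of $C^{2P}(J)$, and functions close enough to $1,t,\dots,t^{2P}$ have the required property.

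We treat two sets $T$ of candidate positions together.

- In the *grid model*, $T=J\cap\Delta\mathbb Z$, $N=\#T$, and $\kappa=1$. Signals are vectors of $[0,+\infty[^N$, as in [10].
- In the *gridless model*, $T=J$ and $\kappa=2$. Here $N>P$ is an arbitrary bound on the number of atoms.

A cluster thus has $n=\kappa s$ continuous parameters.

Fix $r\in\,]0,1]$ and $\Lambda\ge2$. The class $\mathcal S_\Delta$ consists of the signals $\mu^\star=\sum_{i=1}^k a_i\delta_{t_i}$, with $1\le k\le P$, such that:

- $a_i\in[1/\Lambda,\Lambda]$ and $t_i\in T$;
- $|t_i-t_j|\ge\Delta$ for $i\ne j$;
- at most $s$ peaks lie within distance $r$ of any point.

We observe $\mathbf y=\mathbf D\mu^\star+\mathbf b$, where $\mu^\star\in\mathcal S_\Delta$. The noise $\mathbf b$ always satisfies $\|\mathbf b\|\le\xi/2$.

### B. SPOQ estimator and error measure

Let $0<p\le1<q<\infty$. For a nonzero signal whose atoms have masses $(m_j)$, set

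$$\Psi(\mu)=\frac1p\log\sum_j m_j^p-\frac1q\log\sum_j m_j^q .$$

A signal is *feasible* if it has at most $N$ atoms, all in $T$, and $\|\mathbf D\mu-\mathbf y\|\le\xi$. A *minimizer* $\hat\mu$ is a global minimizer of $\Psi$ among feasible signals. On the grid, we also consider the smoothed penalty of [10],

$$\Psi_{\alpha,\beta,\eta}(\mathbf x)=\frac1p\log\Big(\beta^p+\sum_j\big((x_j^2+\alpha^2)^{p/2}-\alpha^p\big)\Big)-\frac1q\log\Big(\eta^q+\sum_jx_j^q\Big).\tag{1}$$

The *cells* of $\mu^\star$ are the sets $I_i=\{t\in J:|t-t_i|\le\Delta/4\}$. We measure the error by

$$E(\mu)=\sum_{i=1}^k|\mu(I_i)-a_i|+\mu\Big(J\setminus\bigcup_iI_i\Big),$$

which is the $\ell_1$ error in the grid model. We call $\mu$ *clean* if it has one atom in each cell and no other atom.

Suppose that $\mu$ charges every cell. Select a heaviest atom $\hat a_i\delta_{\hat t_i}$ in each $I_i$. All remaining atoms are *ghosts*, and $g$ denotes their total mass. The associated clean signal is $\bar\mu=\sum_i\mu(I_i)\delta_{\hat t_i}$.

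The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants, which may change from line to line. They depend only on $\mathbf d,P,s,r,\Lambda,p,q$, and in particular not on $N$. We assume throughout that $\Delta\le c$ and $0<\xi\le c\Delta^{2s-1}$, and write

$$\epsilon=\xi\Delta^{-2s},\qquad W=\Delta^{1-n},\qquad \vartheta=\frac{n-1}{2s},\qquad\text{so that}\quad W\xi^\vartheta=\epsilon^\vartheta .$$

### C. Mathematical properties

The first proposition adapts known stability estimates to our setting. Part (ii) follows the idea of [5], [6], and part (iii) uses the interpolation argument of Wu and Yang [18]. Its constants do not depend on $p$.

**Proposition 1.** Let $\mu$ be a signal with $\|\mathbf D(\mu-\mu^\star)\|\le\zeta$.

(i) For every polynomial $F$ of degree at most $2P$, $\left|\int F\,d(\mu-\mu^\star)\right|\le C\zeta\max_J|F|$.

(ii) $E(\mu)\le C\zeta\Delta^{-2s}$.

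(iii) If $\mu$ has at most $k$ atoms, then $E(\mu)\le C\zeta\Delta^{1-2s}$.

*Proof.* See Appendix A. ∎

By (iii), $\ell_0$ minimization returns a clean signal in our whole noise range. By (i), the total mass of feasible signals is bounded above and away from zero. Since merging coincident atoms does not increase $\Psi$, minimizers exist by compactness.

The next proposition bounds the effect of ghosts from above, and their cost from below.

**Proposition 2.** Let $\mu$ be a signal on $T$ that charges every cell, with $\|\mathbf D(\mu-\mu^\star)\|\le2\xi$.

(i) If $g=0$ or $E(\mu)\le1/(2\Lambda)$, then

$$E(\mu)\le C\big(g+W\xi+W\xi^\vartheta g^{1-\vartheta}\big).\tag{2}$$

(ii) If $E(\mu)\le c$, then

$$\Psi(\mu)\ge\Psi(\bar\mu)+c(1-p)g^p,\qquad|\Psi(\bar\mu)-\Psi(\mu^\star)|\le CE(\mu).\tag{3}$$

*Proof.* See Appendix B. ∎

The true signal is feasible, so $\Psi(\hat\mu)\le\Psi(\mu^\star)$. For $p<1$ and $\epsilon\le c$, Proposition 1(ii) and (3) therefore show that every minimizer satisfies

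$$g^p\le CE(\hat\mu).\tag{4}$$

## III. Resolution analysis

### A. Preliminaries

We use standard facts on divided differences, with repeated nodes allowed. For $f$ of class $C^j$, the quantity $f[z_0,\dots,z_j]$ is continuous in the nodes and bounded by $\max\|f^{(j)}\|$. If $\mathcal I_Zf$ is the Hermite interpolant of $f$ on the list of nodes $Z$, then

$$f(t)-\mathcal I_Zf(t)=f[Z,t]\prod_{z\in Z}(t-z).\tag{5}$$

Our lower bounds use a *competitor*: a signal $\mu'$ on $T$, with at most $s+1$ atoms, such that $\|\mathbf D(\mu'-\mu^\star)\|\le\xi/2$. A competitor is feasible whatever the noise, so $\Psi(\hat\mu)\le\Psi(\mu')$.

Matching moments is the usual way to build such pairs [1], [2], [5]. Here the competitor must also have a smaller penalty. The first construction replaces one peak by two ghosts.

**Lemma 1.** Let $\upsilon\in\,]0,1/2]$. There are integers $z_1<\dots<z_s$ and constants $R_0,C$, depending only on $\upsilon,s,\mathbf d$, with the following property. For every integer $R\in[R_0,1/\Delta]$, there are grid signals $\mu^\star=\sum_ia_i\delta_{\Delta z_i}$ and $\mu'$ of equal total mass such that:

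- $|a_i-1|\le\upsilon$ for all $i$;
- $\mu'$ has $s+1$ atoms, two of which have mass at most $CR^{-2}$;
- $\|\mathbf D(\mu'-\mu^\star)\|\le CR^2\Delta^{2s}$.

None of the masses depends on $\Delta$.

*Proof.* Let $\omega(z)=\prod_{i=1}^s(z-i)$, and let $U$ be the polynomial of degree at most $s-1$ with $U(i)=1/\omega'(i)$. These values alternate in sign, so $U$ has one root in each $]i,i+1[$. Moreover, $(\omega U)'(i)=1$ for all $i$.

Move the roots of $U$ to nearby rationals, and multiply all nodes by a common denominator. This gives integers $0<z_1<u_1<\dots<u_{s-1}<z_s$ and a number $K>0$ such that the monic polynomial $\pi$ with these roots satisfies $\big|K/|\pi'(z_i)|-1\big|\le\upsilon/2$.

For $R>2z_s$, set $\pi_R(z)=(z^2-R^2)\pi(z)$ and

$$\nu=KR^2\sum_{z:\,\pi_R(z)=0}\frac{\delta_{\Delta z}}{\pi_R'(z)}.$$

The weights alternate in sign, and the negative ones are those at the $z_i$. Let $\mu'$ and $\mu^\star$ be the positive and negative parts of $\nu$. Then $a_i=KR^2/\big((R^2-z_i^2)|\pi'(z_i)|\big)$ is within $\upsilon$ of $1$ for large $R$. The masses at $\pm R\Delta$ are $O(R^{2-2s})$.

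Finally, $\int f\,d\nu$ is $KR^2\Delta^{2s}$ times a divided difference of $f$ of order $2s$. Taking $f=1$ and $f=\mathbf d$ gives the remaining claims. ∎

The second construction uses one ghost to make the true peaks more unequal.

**Lemma 2.** Let $\mu^\star=\sum_{i=1}^sa_i\delta_{\Delta i}$, where $a_i=1$ for $i<s$, and $a_s=1/2$ (grid) or $a_s=2$ (gridless). There are constants $\theta_0,R_0,c_0,C_0>0$ with the following property. For $\theta\in\,]0,\theta_0]$ and every integer $R\in[R_0,1/\Delta]$, there is a signal $\mu''$ on $T$ with $s$ atoms such that, with $\mu'=\mu''+\theta R^{1-n}\delta_{R\Delta}$,

$$\|\mathbf D(\mu'-\mu^\star)\|\le C_0\theta R\Delta^n,\qquad \Psi(\mu'')\le\Psi(\mu^\star)-c_0\theta,\qquad \Psi(\mu')\le\Psi(\mu'')+C_0(\theta R^{1-n})^p.$$

*Proof.* Parametrize the signals $\sum_ia_i'\delta_{\Delta z_i'}$ near $\mu^\star$ by $(a_i')$ on the grid, where $z_i'=i$, and by $(a_i',z_i')$ otherwise. The moments $M_j=\sum_ia_i'(z_i')^j$, $0\le j<n$, are local coordinates, since their Jacobian is a Vandermonde or confluent Vandermonde matrix up to column scaling.

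Let $f_j=\partial\Psi/\partial M_j$ at $\mu^\star$, and $F(z)=\sum_jf_jz^j$. The chain rule gives $F(i)=\partial\Psi/\partial a_i$ and, in the gridless model, $F'(i)=0$.

We claim that $f_{n-1}>0$. The values $F(1),\dots,F(s-1)$ coincide. Scale invariance gives $\sum_ia_iF(i)=0$, and

$$a_sF(s)=\frac{a_s^p}{s-1+a_s^p}-\frac{a_s^q}{s-1+a_s^q}.$$

Hence $F(s)-F(1)$ has the sign of $1-a_s$. Let $L$ be the Lagrange basis polynomial of the node $s$. Then $F=F(1)+(F(s)-F(1))H$, with $H=L$ on the grid and $H=(1-2L'(s)(z-s))L^2$ otherwise. The leading coefficient of $H$ is positive in the first case. It is negative in the second, because $L'(s)>0$. This proves the claim.

Define $\mu''$ by decreasing each $M_j$ by $\theta R^{j+1-n}$. Then

$$\Psi(\mu'')=\Psi(\mu^\star)-\theta f_{n-1}+O(\theta/R+\theta^2),$$

which gives the second inequality. The third follows from the definition of $\Psi$.

The signals $\mu'$ and $\mu^\star$ share their moments up to order $n-1$. Apply (5) to $\mathbf d$, with each node $\Delta i$ repeated $\kappa$ times. Since $|z_i'-i|\le C\theta$,

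$$\|\mathbf D(\mu'-\mu^\star)\|\le C\int\prod_i|t-\Delta i|^\kappa\,d\mu'(t)\le C\Delta^n(\theta R+\theta^2).\qquad∎$$

### B. Resolution limit

**Theorem 1.** In both models, with constants independent of $p\in\,]0,1]$:

(i) Every minimizer satisfies

$$E(\hat\mu)\le C\min\big\{\xi\Delta^{-2s},\ (\xi+e^{-c/p})\Delta^{1-2s}\big\}.$$

(ii) If $\xi\ge e^{C/p}\Delta^{2s}$, there is $\mu^\star\in\mathcal S_\Delta$ such that $E(\hat\mu)\ge c$ for every noise and every minimizer. This signal has the form $\sum_{i=1}^sa_i\delta_{\Delta z_i}$, with $(a_i,z_i)$ independent of $\Delta$ and $\xi$.

*Proof.* (i) The first bound is Proposition 1(ii). Since $E(\hat\mu)\le C$, it suffices to prove the second for small $p$. From $\Psi(\hat\mu)\le\Psi(\mu^\star)\le\frac1p\log k$ and the bound on the total mass,

$$\sum_jm_j^p\le kC^p\le k+\tfrac14.$$

Let $\tau=\big(1-\frac1{2P+2}\big)^{1/p}$. As $(k+1)\tau^p\ge k+\frac12$, at most $k$ atoms have mass at least $\tau$. The others have total mass at most $\tau^{1-p}(k+1)\le C\tau$. Delete them and apply Proposition 1(iii) with $\zeta=C(\xi+\tau)$.

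(ii) Define $\upsilon$ by $(1-1/s)^{1-1/q}=1-6\upsilon$, and take the signals of Lemma 1. Hölder's inequality, applied to the $s-1$ main atoms of $\mu'$, gives

$$e^{p\Psi(\mu')}\le(s-1)^{1-p/q}+2(CR^{-2})^p\le(1-6\upsilon)s^{1-p/q}+2(CR^{-2})^p.$$

On the other hand, suppose that $E(\mu)\le\upsilon$. Then $|\mu(I_i)-1|\le2\upsilon$ for all $i$. The masses of $\mu$ thus satisfy $\sum_j m_j^p\ge s(1-2\upsilon)^p$ and $(\sum_j m_j^q)^{1/q}\le s^{1/q}(1+3\upsilon)$, so that

$$e^{p\Psi(\mu)}\ge(1-5\upsilon)s^{1-p/q}.$$

Take $R=\lceil e^{C'/p}\rceil$, with $C'$ large enough that $R\ge R_0$ and $2(CR^{-2})^p<\upsilon$. Then $\Psi(\mu)>\Psi(\mu')$ whenever $E(\mu)\le\upsilon$.

The hypothesis ensures that $CR^2\Delta^{2s}\le\xi/2$. Since $\xi\le\Delta^{2s-1}$, this also gives $R\le1/\Delta$. Hence $\mu'$ is a competitor, and $E(\hat\mu)>\upsilon$. ∎

**Remark 2.** The failure in (ii) persists under three changes.

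- *Tuning.* For $\mathbf b=\mathbf D(\mu'-\mu^\star)$, the competitor fits the data exactly. Changing the radius or using a penalized formulation therefore does not help.
- *Smoothing.* On the grid, the two estimates above extend by continuity to $\Psi_{\alpha,\beta,\eta}$ for small $\alpha,\beta,\eta$, uniformly in $\Delta$.
- *Separable penalties.* Consider $\sum_j\psi(m_j)$, where $\psi$ is fixed, continuous, concave, nondecreasing, zero at $0$, and not linear on $[0,1]$. The two estimates become $(s-1)\psi\big(\frac{s(1+\upsilon)}{s-1}\big)+2\psi(CR^{-2})$ and $s\psi(1-2\upsilon)$. The first is smaller for small $\upsilon$ and large $R$. These penalties, which include $\ell_p^p$ for $p<1$, also fail for $\xi\ge C_\psi\Delta^{2s}$.

### C. Exact peak count

We first show that small ghosts can be removed at a cost proportional to their mass.

**Lemma 3.** In the gridless model, let $p<1$ and $\epsilon\le c$. If a minimizer $\hat\mu$ has ghost mass $g\le\xi$, then $g^p\le CWg$.

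*Proof.* Assume $g>0$, and let $C_1=2\max_J\|\mathbf d\|$. Then $\|\mathbf D(\hat\mu-\bar\mu)\|\le C_1g$ and $\|\mathbf D(\bar\mu-\mu^\star)\|\le C\xi$. Set

$$\theta=\min\{1,4C_1g/\xi\},\qquad\sigma=(1-\theta)\bar\mu+\theta\mu^\star.$$

This choice gives

$$\|\mathbf D\sigma-\mathbf y\|\le(1-\theta)(\xi+C_1g)+\theta\xi/2\le\xi-\theta\xi/4.\tag{6}$$

Let $\nu$ be the $k$-point Gauss quadrature of $\sigma$ [19, Ch. III], with $\nu=\sigma$ if $\sigma$ has only $k$ atoms. It is a signal on $J$ with the same moments as $\sigma$ up to order $2k-1$. Its node polynomial has minimal $L^2(\sigma)$ norm among monic polynomials of degree $k$. With $\omega=\prod_i(t-t_i)$ and $\hat\omega=\prod_i(t-\hat t_i)$, formula (5) on the doubled nodes of $\nu$ yields

$$\|\mathbf D(\nu-\sigma)\|\le C\int\hat\omega^2d\sigma=C\theta\int\hat\omega^2d\mu^\star.$$

Since $\max_J|\hat\omega^2-\omega^2|\le C\Delta$, Proposition 1(i) gives

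$$\int\hat\omega^2d\mu^\star+\int\omega^2d\bar\mu=\int(\hat\omega^2-\omega^2)\,d(\mu^\star-\bar\mu)\le C\Delta\xi.$$

For small $\Delta$, we obtain $\|\mathbf D(\nu-\sigma)\|\le\theta\xi/4$. By (6), $\nu$ is feasible.

We also have $\|\mathbf D(\nu-\bar\mu)\|\le C\theta\xi\le Cg$. The signal $\bar\mu$ belongs to the class with parameters $(\Delta/2,r/2,2\Lambda)$. Proposition 1(iii), with $\bar\mu$ as the true signal, shows that the amplitudes of $\nu$ and $\bar\mu$ differ by at most $CWg$. By (3),

$$\Psi(\bar\mu)+cg^p\le\Psi(\hat\mu)\le\Psi(\nu)\le\Psi(\bar\mu)+CWg.\qquad∎$$

On the grid, a first-order condition suffices. Let $\alpha,\beta,\eta\ge0$. We call a feasible vector $\mathbf x$ *stationary* if

$$\sum_{j:\,x_j>\alpha}\partial_j\Psi_{\alpha,\beta,\eta}(\mathbf x)\,(z_j-x_j)\ge0\tag{7}$$

for every feasible $\mathbf z$ that agrees with $\mathbf x$ wherever $x_j\le\alpha$. This covers all local minimizers and, when $\alpha>0$, all critical points of the constrained problem.

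**Lemma 4.** In the grid model, let $p<1$, $\epsilon\le c$, $N\alpha^p\le c\xi$ and $\beta,\eta\le1$. Let $\mathbf x$ be stationary, and obtain $\mu$ by deleting its entries not exceeding $\alpha$. Then $\|\mathbf D(\mu-\mu^\star)\|\le2\xi$, and the ghost mass of $\mu$ satisfies

$$g^p\le C\min\{1,g/\xi\}\,E(\mu).$$

*Proof.* By Proposition 1(ii), the entries of $\mathbf x$ on the true support lie in $[1/(2\Lambda),2\Lambda]$, so they exceed $\alpha$. Write $\mathbf x=\mathbf u+\mathbf h+\mathbf v$, where $\mathbf u$ holds these entries, $\mathbf h$ the other entries above $\alpha$, and $\mathbf v$ the rest. Then $\|\mathbf D\mathbf v\|\le C_1N\alpha\le\xi/4$, which proves the first claim. Moreover, $g=\sum_jh_j\le C\epsilon$.

With $\theta=\min\{1,4C_1g/\xi\}$, the vector $\mathbf z=(1-\theta)\mathbf u+\theta\mu^\star+\mathbf v$ is feasible, because

$$\|\mathbf D\mathbf z-\mathbf y\|\le(1-\theta)(\xi+C_1g)+3\theta\xi/4\le\xi.$$

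Let $A$ and $B$ be the arguments of the two logarithms in (1), so that

$$\partial_j\Psi_{\alpha,\beta,\eta}(\mathbf x)=\frac{x_j(x_j^2+\alpha^2)^{p/2-1}}{A}-\frac{x_j^{q-1}}B.$$

Since $A,B\ge c$, these derivatives are bounded on the true support. Thus (7) gives

$$\sum_{j:\,h_j>0}h_j\,\partial_j\Psi_{\alpha,\beta,\eta}(\mathbf x)\le C\theta E(\mu).$$

Let $G=\sum_jh_j^p\ge g^p$. We have $A\le\beta^p+\sum_j x_j^p\le C+G$. Also, $h_j^2(h_j^2+\alpha^2)^{p/2-1}\ge h_j^p/2$ when $h_j>\alpha$. The left-hand side is therefore at least

$$\frac{G}{2(C+G)}-Cg^q\ge cg^p,$$

since $g$ is small. ∎

**Theorem 2.** Let

$$\gamma=\max\Big\{2s,\frac{n-1}{1-p}\Big\},$$

with the convention $\Delta^\gamma=0$ for $p=1$.

(i) If $p<1$ and $\xi\le c\Delta^\gamma$, then in both models every minimizer is clean, and $E(\hat\mu)\le C\xi\Delta^{1-n}$.

(ii) On the grid, assume in addition that $N\alpha^p\le c\xi$ and $\beta,\eta\le1$. Then, for every stationary point $\mathbf x$, the set $\{j:x_j>\alpha\}$ is the true support, and $E(\mathbf x)\le C\xi\Delta^{1-s}$.

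(iii) If $p\le1$ and $\xi\ge C\Delta^\gamma$, then in both models there is $\mu^\star\in\mathcal S_\Delta$ for which no minimizer is clean, whatever the noise.

*Proof.* For (i) and (ii), let $\mu$ be either a gridless minimizer or the signal of Lemma 4. Grid minimizers correspond to $\alpha=\beta=\eta=0$. The hypothesis makes both $\epsilon$ and $W\xi^{1-p}$ small. We show that $g=0$.

Suppose that $g>\xi$. By (4) or Lemma 4, $g^p\le CE(\mu)\le C\epsilon$, so $g$ is small. Then (2) yields $g^p\le Cg+CW\xi^\vartheta g^{1-\vartheta}$, and the term $Cg$ can be absorbed. Since $\xi<g\le1$,

$$1\le CW\xi^\vartheta g^{1-\vartheta-p}\le C\max\{W\xi^{1-p},\epsilon^\vartheta\},$$

a contradiction.

Suppose that $0<g\le\xi$. Then (2) gives $E(\mu)\le CW\xi$, and Lemma 3 or Lemma 4 gives $g^p\le CWg$. Hence $1\le CW\xi^{1-p}$, again a contradiction.

Thus $g=0$. The error bounds follow from (2) and, for (ii), from $N\alpha\le\xi$.

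(iii) By Proposition 2, every clean feasible signal satisfies

$$E(\mu)\le CW\xi,\qquad\Psi(\mu)\ge\Psi(\mu^\star)-C_2W\xi,\tag{8}$$

for some constant $C_2$. Our standing assumption makes $W\xi$ as small as needed. If $\gamma=2s$, the claim therefore follows from Theorem 1(ii).

Otherwise, $W\xi^{1-p}$ is large. For $p=1$, this holds because $W\ge1/\Delta$. Apply Lemma 2 with

$$\tau=\min\Big\{1,\frac{c_0}{4C_0C_2}\Big\},\qquad R=\lfloor\tau/\Delta\rfloor,\qquad\theta=\frac{W\xi}{2C_0R\Delta}.$$

The standing assumptions ensure $R\ge R_0$ and $\theta\le\theta_0$. Then $\mu'$ is a competitor, $c_0\theta\ge2C_2W\xi$, and $\theta R^{1-n}\le C\xi$. Consequently,

$$\Psi(\mu')\le\Psi(\mu^\star)-2C_2W\xi+C\xi^p<\Psi(\mu^\star)-C_2W\xi.$$

By (8), no clean signal is a minimizer. ∎

### D. Exact order of the gridless error

Let $\mathcal E(\Delta,\xi)$ be the supremum of $E(\hat\mu)$ over all signals in $\mathcal S_\Delta$, all noises and all minimizers. We write $\asymp$ for equality up to constant factors.

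**Theorem 3.** In the gridless model, for $\xi\le c\Delta^{2s}$,

$$\mathcal E(\Delta,\xi)\asymp\begin{cases}\dfrac{\xi}{\Delta^{2s-1}}&\text{if }p\le\dfrac1{2s},\\[3mm]\dfrac{\xi}{\Delta^{2s-1}}+\Big(\dfrac\xi{\Delta^{2s}}\Big)^{\lambda}&\text{if }\dfrac1{2s}<p\le1,\end{cases}\qquad\text{where }\lambda=\frac{(2s-1)p}{2sp-1}.$$

*Proof.* Here $W\xi=\epsilon\Delta$. For $p=1$, the upper bound is Proposition 1(ii). For $p<1$, inserting (4) into (2) gives, with $E=E(\hat\mu)\le C\epsilon$,

$$E\le C\big(E^{1/p}+\epsilon\Delta+\epsilon^{1-1/(2s)}E^{1/(2sp)}\big).$$

The first term can be absorbed, and so can the third if $2sp\le1$. Otherwise, either $E\le C\epsilon\Delta$, or $E^{1-1/(2sp)}\le C\epsilon^{1-1/(2s)}$. The latter means $E\le C\epsilon^\lambda$.

For the lower bounds, note that by (3), a competitor with penalty at most $\Psi(\mu^\star)-c\theta$ forces $E(\hat\mu)\ge c\theta$. First apply Lemma 2 with $R=\lfloor1/\Delta\rfloor$ and $\theta=c\epsilon\Delta$. Then $\|\mathbf D(\mu''-\mu^\star)\|\le C\theta\Delta^{2s-1}\le\xi/2$. So $\mu''$ is a competitor, and $\mathcal E\ge c\epsilon\Delta$.

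Now let $2sp>1$, and let $K\ge R_0$ be a large constant. If $\epsilon^\lambda\le2K\epsilon\Delta$, nothing remains to be proved. Otherwise, $R=\lceil K\epsilon^{1-\lambda}\rceil$ lies in $[R_0,1/\Delta]$. With $\theta=\epsilon/(2C_0R)$, the signal $\mu'$ of Lemma 2 is a competitor. Since $(\lambda-1)(2sp-1)=1-p$,

$$\frac{(\theta R^{1-2s})^p}\theta=(2C_0)^{1-p}\epsilon^{p-1}R^{1-2sp}\le(2C_0)^{1-p}K^{1-2sp}.$$

For large $K$, we get $\Psi(\mu')\le\Psi(\mu^\star)-c_0\theta/2$. Hence $\mathcal E\ge c\theta\ge c\epsilon^\lambda$. ∎

## IV. Consequences for mass spectrometry processing

### A. Comparison with the $\ell_1$ penalty

Take the Gaussian pattern $\mathbf d(t)=e^{-(\cdot-t)^2/2}\in L^2(\mathbb R)$, and a positive cluster $\sum_{i=1}^sa_i\delta_{\Delta z_i}$ with $(a_i,z_i)$ fixed. Suppose that $\Delta$, $\|\mathbf b\|/w$ and $w\Delta^{1-2s}$ are small enough. By [7, Prop. 6 and Thm. 2], the functional $\frac12\|\mathbf D\mu-\mathbf y\|^2+w|\mu|(\mathbb R)$ then has a unique minimizer. It has exactly $s$ atoms, and its parameters $(a_i,z_i)$ have error $O(w\Delta^{1-2s})$.

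Apply this to the cluster of Theorem 1(ii), with $\xi=\Delta^{2s-1/2}$ and $w=C\xi$. As $\Delta\to0$, the $\ell_1$ estimate is clean and its error tends to zero. On the same data, the error of every ratio minimizer stays bounded away from zero.

For $p=1$, the two penalties differ only by the denominator, so the loss is due to the normalization that provides scale invariance. Lemma 2 shows the mechanism. For $\ell_1$, the polynomial $F$ would be constant, and changing the highest moment would bring no gain.

### B. Choice of the exponents

The exponent $q$ affects only the constants. For a doublet, Theorem 2 gives the following values of $\gamma$.

| $p$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|
| Grid | 4 | 4 | 4 | $\infty$ |
| Gridless | 4 | 6 | 12 | $\infty$ |

In general, the best counting exponent $2s$ is reached exactly when $p\le(s+1)/(2s)$ on the grid, and when $p\le1/(2s)$ without a grid.

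Going beyond $\Delta^{2s}$ requires $p$ to depend on $\Delta$. If $p\le c/\log(1/\Delta)$, Theorem 1(i) gives $E(\hat\mu)\le C(\xi\Delta^{1-2s}+\Delta)$, which restores the optimal threshold. If $p\ge C/\log(1/\Delta)$, Theorem 1(ii) gives failure already at $\xi=\Delta^{2s-1/2}$.

Theorem 2(ii) applies to any method that converges to a critical point, as the trust-region algorithm of [10] is designed to do, whatever its initialization. The box constraint used there is inactive once $x_{\max}\ge2\Lambda$.

At their lower noise level, the experiments of [10] on a signal with 48 peaks return 48 peaks for every tested $p\le0.75$ and every $q$, but between 49 and 109 for $p=1$. This agrees qualitatively with Theorem 2. We do not claim that those experiments lie in our asymptotic regime.

## V. Conclusion

For fixed $0<p\le1<q$, minimizing an $\ell_p$-over-$\ell_q$ ratio loses exactly one power of the peak separation in noise tolerance. Counting the peaks correctly may require much less noise still, by an amount that we have determined in both models. Once the grid threshold is met, no critical point has a wrong support. Our negative results concern global minimizers, and our positive results use a margin between the noise norm and the constraint radius. The local minimizers of the gridless problem remain to be described.

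## Appendix A: Proof of Proposition 1

(i) Let $\mathcal U$ be the space of functions $f=\langle\mathbf v,\mathbf d(\cdot)\rangle$ with $\mathbf v\in V$, normed by $\|f\|=\|\mathbf v\|$. Then $|\int f\,d(\mu-\mu^\star)|\le\zeta\|f\|$. By Assumption 1, the map

$$f\mapsto\big(f[z_0],\dots,f[z_0,\dots,z_{2P}]\big)$$

is invertible on $\mathcal U$ for all nodes in $J$. By continuity and compactness, its inverse is uniformly bounded.

Complete $t_1,\dots,t_k$ to a list of $P$ points. Let $\varpi$ be its monic node polynomial, and let $Z$ be the list with every entry doubled. Take $f_0\in\mathcal U$ vanishing on $Z$, with $f_0[Z,0]=1$. Then $c\le\|f_0\|\le C$. The uniform bound on the inverse gives $|f_0[Z,t]|\ge c$ on $J$, and the sign is positive by continuity. By (5), $f_0\ge c\varpi^2$. Hence $\int\varpi^2d\mu\le C\zeta$.

Let $\max_J|F|=1$, and let $f\in\mathcal U$ interpolate $F$ on $(Z,0)$. Then $\|f\|\le C$, and (5) gives $|F-f|\le C\varpi^2$. Integrating against $\mu-\mu^\star$ proves (i).

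(ii) Let $\omega=\prod_{i=1}^k(t-t_i)$. By (i), $\int\omega^2d\mu\le C\zeta$. The definition of $\mathcal S_\Delta$ gives $|\omega'(t_i)|\ge c\Delta^{s-1}$, and $|\omega|\ge c\Delta^s$ outside the cells. The mass outside the cells is thus at most $C\zeta\Delta^{-2s}$.

Let $L_i$ be the Lagrange basis polynomials, and set $H_i=(1-2L_i'(t_i)(t-t_i))L_i^2$. We have $|L_i'(t_i)|\le C/\Delta$ and $\max_J|H_i|\le C\Delta^{1-2s}$. We claim that

$$|H_i-\mathbf 1_{I_i}|\le C\Delta^{-2s}\omega^2\quad\text{on }J.$$

Put $\rho=|t-t_i|$. Outside $I_i$, the claim follows from $|H_i|\le C\omega^2/(\rho\Delta\,\omega'(t_i)^2)$. The polynomial $u\mapsto H_i(t_i+\Delta u)$ has bounded coefficients, with value $1$ and derivative $0$ at the origin. Inside $I_i$, we therefore have $|H_i-1|\le C\rho^2/\Delta^2$, while $|\omega|\ge c\rho\Delta^{s-1}$. The claim follows, and we conclude from

$$\mu(I_i)-a_i=\int H_i\,d(\mu-\mu^\star)+\int(\mathbf 1_{I_i}-H_i)\,d\mu.$$

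(iii) Since $E(\mu)\le C(1+\zeta)$, we may assume that $\zeta\Delta^{1-2s}$ is small. Split the ordered peaks into groups at every gap larger than $r/P$. Each group has at most $s$ peaks, and the $r/(2P)$-neighborhoods of the groups are disjoint.

Consider a group whose neighborhood contains no more atoms of $\mu$ than true peaks. Let $Z$ be the set of points of the two supports in this neighborhood, so that $\#Z\le2s$. Let $Q$ be the monic polynomial vanishing at the other points of the two supports.

For a peak $t_i$ of the group, take a smooth $\chi:J\to[0,1]$ supported in $I_i$, with $\chi(t_i)=1$ and $|\chi^{(j)}|\le C\Delta^{-j}$ for $j<2s$. On $I_i$ we have $|Q|\ge c$. The polynomial $F=Q\,\mathcal I_Z(\chi/Q)$ has degree less than $2k$, and agrees with $\chi$ on both supports. Newton's formula gives $\max_J|F|\le C\Delta^{1-2s}$. By (i),

$$\mu(I_i)\ge\int\chi\,d\mu\ge a_i-C\zeta\Delta^{1-2s}>0.\tag{9}$$

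It follows that every neighborhood contains at least as many atoms as peaks. Since $\mu$ has at most $k$ atoms, equality holds for every group, and (9) holds for all $i$. Finally,

$$E(\mu)=\mu(J)-\mu^\star(J)+2\sum_i\big(a_i-\mu(I_i)\big)_+\le C\zeta\Delta^{1-2s}.\qquad∎$$

## Appendix B: Proof of Proposition 2

(i) Set $\pi_j=t-t_j$ on the grid, and $\pi_j=(t-t_j)(t-\hat t_j)$ otherwise. Define

$$\Omega=\prod_j\pi_j,\qquad\Pi_i=\prod_{j\ne i}\pi_j,\qquad F_i(t)=\big(1+\ell_i(t-t_i)\big)\frac{\Pi_i(t)}{\Pi_i(t_i)}.$$

The number $\ell_i$ is zero if $\hat t_i=t_i$, as is always the case on the grid. Otherwise it is chosen so that $F_i(\hat t_i)=1$. Since $|\Pi_i'/\Pi_i|\le C/\Delta$ on $I_i$, we have $|\ell_i|\le C/\Delta$. Also $|\Pi_i(t_i)|\ge c\Delta^{\kappa(s-1)}$, whence $\max_J|F_i|\le CW$.

Let $\mu_g$ be the ghost part of $\mu$. As $F_i(t_j)=F_i(\hat t_j)=\delta_{ij}$, Proposition 1(i) gives

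$$|\hat a_i-a_i|\le CW\xi+\int|F_i|\,d\mu_g.\tag{10}$$

We next prove that

$$|F_i|\le C+CW|\Omega|^{1-1/n}\quad\text{on }J.\tag{11}$$

With $\rho=|t-t_i|$, we have $|\pi_j(t)/\pi_j(t_i)|\le C(1+\rho/|t_i-t_j|)^\kappa$ for $j\neq i$. Thus $|F_i(t)|\le C$ if $\rho\le\Delta$. For $\rho\ge\Delta$, set

$$Y=(\rho/\Delta)^\kappa\,|\Pi_i(t)/\Pi_i(t_i)|,$$

so that $|F_i(t)|\le CY\Delta/\rho$. At most $s-1$ other peaks lie within distance $r$ of $t_i$, so $Y\le C(\rho/\Delta)^n$. Therefore $|F_i(t)|\le CY^{1-1/n}$. Finally, $|\pi_i(t)|\ge c\rho^\kappa$ gives $Y\le C|\Omega(t)|\Delta^{-n}$, and (11) follows.

We also need

$$\int|\Omega|^{2/\kappa}d\mu_g\le C\xi.\tag{12}$$

This is trivial if $g=0$. If $g\ge1/(4\Lambda)$, then (2) holds directly. We may thus assume $0<g<1/(4\Lambda)$, which gives $\hat a_i\ge1/(4\Lambda)$.

On the grid, $\Omega=\omega$, and (12) follows from Proposition 1(i). Otherwise $\Omega=\omega\hat\omega$, with $\hat\omega=\prod_j(t-\hat t_j)$. Comparing factors shows that $|\hat\omega(t_i)|\le C|\omega(\hat t_i)|$. Hence

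$$\int\hat\omega^2d\mu\le C\xi+\sum_ia_i\hat\omega(t_i)^2\le C\xi+C\int\omega^2d\mu\le C\xi,$$

and the Cauchy–Schwarz inequality gives (12).

Since $1-1/n=2\vartheta/\kappa$, Hölder's inequality with (11) and (12) yields

$$\int|F_i|\,d\mu_g\le Cg+CW\xi^\vartheta g^{1-\vartheta}.$$

Together with (10) and $E(\mu)\le\sum_i|\hat a_i-a_i|+g$, this proves (2).

(ii) If the masses in a cell are $m_1\ge m_2\ge\cdots$, concavity gives

$$\Big(\sum_jm_j\Big)^p\le m_1^p+pm_1^{p-1}\sum_{j\ge2}m_j\le m_1^p+p\sum_{j\ge2}m_j^p.$$

Let $g_1$ and $g_2$ be the ghost masses inside and outside the cells. Summing over all atoms of $\mu$, we obtain

$$\sum_jm_j^p\ge\sum_i\mu(I_i)^p+(1-p)g_1^p+g_2^p,\qquad\sum_jm_j^q\le\sum_i\mu(I_i)^q+g_2^q.$$

The numbers $\mu(I_i)$ lie in $[1/(2\Lambda),2\Lambda]$, $g_1$ is bounded, and $g_2\le E(\mu)$ is small. Therefore

$$\Psi(\mu)-\Psi(\bar\mu)\ge c\big((1-p)g_1^p+g_2^p\big)-Cg_2^q\ge c(1-p)g^p.$$

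The second inequality in (3) holds because $\Psi$ is Lipschitz in the amplitudes on $[1/(2\Lambda),2\Lambda]^k$. ∎

## References

[1] D. L. Donoho, "Superresolution via sparsity constraints," *SIAM J. Math. Anal.*, vol. 23, 1992.

[2] L. Demanet and N. Nguyen, "The recoverability limit for superresolution via sparsity," arXiv:1502.01385.

[3] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

[4] P. Liu and H. Ammari, "Super-resolution of positive near-colliding point sources," arXiv:2212.00536.

[5] V. I. Morgenshtern and E. J. Candès, "Super-resolution of positive sources: the discrete setup," arXiv:1504.00717.

[6] V. I. Morgenshtern, "Super-resolution of positive sources on an arbitrarily fine grid," arXiv:2005.06756.

[7] Q. Denoyelle, V. Duval, and G. Peyré, "Support recovery for sparse deconvolution of positive measures," arXiv:1506.08264.

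[8] V. Duval, "A characterization of the non-degenerate source condition in super-resolution," arXiv:1712.06373.

[9] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[10] A. Cherni, E. Chouzenoux, L. Duval, and J.-C. Pesquet, "SPOQ $\ell_p$-over-$\ell_q$ regularization for sparse signal recovery applied to mass spectrometry," arXiv:2001.08496.

[11] A. Repetti, M. Q. Pham, L. Duval, E. Chouzenoux, and J.-C. Pesquet, "Euclid in a taxicab: sparse blind deconvolution with smoothed $\ell_1/\ell_2$ regularization," arXiv:1407.5465.

[12] Y. Xu, A. Narayan, H. Tran, and C. G. Webster, "Analysis of the ratio of $\ell_1$ and $\ell_2$ norms in compressed sensing," arXiv:2004.05873.

[13] Z. Zhou and J. Yu, "Minimization of the $q$-ratio sparsity with $1<q\le\infty$ for signal recovery," arXiv:2010.03402.

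[14] L. Yu and N.-J. Huang, "Sparse recovery via $\ell_p^p/\ell_q^p$ ratio minimization: theory and algorithm," arXiv:2605.25397.

[15] M. Grasmair, "Non-convex sparse regularisation," *J. Math. Anal. Appl.*, vol. 365, 2010.

[16] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[17] G. Schiebinger, E. Robeva, and B. Recht, "Superresolution without separation," arXiv:1506.03144.

[18] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[19] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
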